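# Classical feedback can increase the capacity of entanglement-breaking channels assisted by limited entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical feedback does not increase the classical capacity of an entanglement-breaking channel when sender and receiver share no entanglement, nor when they share an unlimited amount. We show that it can do so in between. For all $\varepsilon,R>0$ we construct a measurement channel whose capacity is at most $\varepsilon$ with feedback alone, at most $\varepsilon$ with $R$ ebits per use alone, and at least $R$ with both. A feedback rate of $\varepsilon$ suffices. On a bounded range of entanglement rates, and up to rescaling and an arbitrarily small error, every pair of trade-off curves allowed by the elementary constraints occurs. For rank-one measurements, with or without erasures, the two curves coincide. We also prove that the supremum of what a measurement channel can add to the feedback-assisted capacity of a second channel is its entanglement-assisted capacity. Shor's additivity theorem for entanglement-breaking channels therefore fails, by an arbitrarily large amount, once feedback is allowed.

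## 1 Introduction

The capacity of a classical memoryless channel is hard to change. Neither feedback nor shared randomness increases it, and two channels used together achieve the sum of their capacities. Quantum channels are more sensitive to the resources that accompany them, which raises two questions:

1. Which side resources increase the rate at which a quantum channel carries bits?
2. If a resource is useless for a channel, does it stay useless when other resources are present?

Without assistance, the classical capacity $C(\mathcal N)$ of a channel $\mathcal N$ is the regularization of its Holevo information $\chi(\mathcal N)$ [Hol98, SW97]. Unlimited entanglement raises it to the entanglement-assisted capacity $C_{\rm ea}(\mathcal N)$ [BSST02]. Shor [Sho04] studied the capacity $C(\mathcal N,E)$ with $E$ ebits per channel use, which interpolates between the two. We write $C_\leftarrow(\mathcal N,E)$ for the same quantity when the receiver may also send classical messages to the sender, and we set $C_\leftarrow(\mathcal N)\equiv C_\leftarrow(\mathcal N,0)$.

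Feedback can help a great deal when the channel can distribute entanglement [BDSS06, SS09]. Entanglement-breaking (EB) channels cannot, and for them Bowen and Nagarajan [BN05] proved that
$$C_\leftarrow(\mathcal N,0)=C(\mathcal N,0)=\chi(\mathcal N).\tag{1.1}$$
Ding and Wilde [DW15] strengthened this to an exponential strong converse. At the other end of the trade-off, a theorem of Bowen [Bow04] gives, for every channel with input system $A$,
$$C_\leftarrow(\mathcal N,E)=C(\mathcal N,E)=C_{\rm ea}(\mathcal N)\qquad\text{when }E\ge\log|A|.\tag{1.2}$$

For an EB channel, then, the two curves agree at both ends, and neither the channel nor the feedback can create entanglement. One might expect the curves to agree everywhere. Backward classical communication is indeed known to leave the analogous trade-off for bipartite unitary gates unchanged [HL05].

The proofs of (1.1), however, rely on the two laboratories being separable throughout the protocol. They do not say what feedback can do with entanglement that comes from elsewhere. Can feedback help an EB channel when the parties have a limited supply of ebits? Can it help when the entanglement comes from a second channel, or does Shor's additivity theorem for EB channels [Sho02] survive feedback? To our knowledge these questions have not been considered, and we answer both here.

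## 2 Summary of Results

All channels are finite-dimensional. A *measurement channel* is one with classical output, and it is in particular EB. Our results are as follows.

- For all $\varepsilon,R>0$ there is a measurement channel with $C(\mathcal N,E)\le\varepsilon(1+E)$ for all $E$, but $C_\leftarrow(\mathcal N,E)\ge E$ for all $E\le R$ (Theorem 7). This is essentially the largest possible gap, since $C_\leftarrow(\mathcal N,E)\le\chi(\mathcal N)+E$ for every EB channel.
- We determine the closure of the set of pairs of rescaled trade-off curves of EB channels on a bounded interval (Theorem 8).
- For rank-one measurements with erasures, feedback is useless at every entanglement rate (Theorem 9).
- For every measurement channel $\mathcal N$,
$$\sup_{\mathcal M}\big[C_\leftarrow(\mathcal N\otimes\mathcal M)-C_\leftarrow(\mathcal M)\big]=C_{\rm ea}(\mathcal N)\tag{2.1}$$
(Theorem 10). The left side is the feedback version of the potential capacity of [WY16]. Without feedback it would equal $\chi(\mathcal N)$.

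The main construction has three steps.

1. The channel occasionally measures its data input in a random basis. Such a use carries little information unless the data is entangled with the receiver.
2. In the remaining uses, the channel performs a Bell measurement that teleports the data *back to the sender*. The Bell outcome is encrypted with a key that the sender can learn after a short feedback message. With feedback, she resends each ebit until it is measured. Without feedback, almost all of her ebits are wasted.
3. The key is a small random part of the outcome of a much larger measurement. A receiver who wants to know it must spend a great deal of entanglement, so the encrypted outcomes carry almost no information.

Several ingredients are borrowed. The sender learns the key through the echo effect of Bennett, Devetak, Shor and Smolin [BDSS06]. The oversized key measurement and its analysis by the chain rule are due to Li, Winter, Zou and Guo [LWZG09], who used them to bound capacities without feedback. Our feedback converse tracks message information plus entanglement, as in [DQSW19] and, most closely, Wilde's entanglement-of-formation potential [Wil26]. In those potentials an ebit has the weight of one bit, whereas we need an adjustable weight.

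## 3 Preliminaries

### 3.1 Entropies and deficits

Logarithms are base two, and $x_+\equiv\max\{x,0\}$. We write $H$, $I$ and $D$ for von Neumann entropy, mutual information and relative entropy. If $X$ is a classical string of $k$ bits and $B$ is any system, the *deficit* of $X$ given $B$ is
$$\Delta(X|B)\equiv k-H(X|B)\in[0,k].$$
If the length of $X$ depends on a classical part of $B$, then $k$ stands for the mean length. Deficits obey the chain rule, and by strong subadditivity further conditioning cannot decrease them.

For $s\in\{0,1\}^{2k}$, let $P_s$ be the corresponding Pauli operator on $k$ qubits. Up to phases, $P_sP_{s'}=P_{s\oplus s'}$ and $P_s^T=P_s$. The standard maximally entangled state is $|\Phi\rangle$.

### 3.2 Protocols with feedback and limited entanglement

We use the protocols of [DW15] with an entangled initial state. Alice holds a uniformly random message $M$, and she shares with Bob a maximally entangled state of Schmidt rank at most $2^{nE}$. Each of $n$ rounds proceeds as follows. Bob applies an instrument to everything he holds and sends the classical outcome to Alice. Alice applies a channel that depends on the message and the feedback, keeps a memory $A'$, and sends a system $A$ through $\mathcal N_{A\to B}$. Bob's memory is denoted by $B'$. After the last round, he measures and guesses $M$.

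The capacity $C_\leftarrow(\mathcal N,E)$ is the supremum of the rates $\frac1n\log|M|$ achievable with vanishing error probability. Forbidding feedback gives $C(\mathcal N,E)$. Both are nondecreasing in $E$, and both are concave by time sharing. The *feedback rate* of a protocol is the total length of its feedback messages divided by $n$.

### 3.3 Results used from the literature

Besides (1.1), (1.2) and the coding theorem of [Hol98, SW97], we use the following.

**(a)** If $\mathcal N$ is EB, then $C(\mathcal N\otimes\mathcal M)=\chi(\mathcal N)+C(\mathcal M)$ for every channel $\mathcal M$ [Sho02].

**(b)** An EB channel has a Kraus representation with operators of rank one [HSR03]. Every channel has a state $\sigma$ such that $D(\mathcal N(\rho)\Vert\sigma)\le\chi(\mathcal N)$ for all $\rho$ [SW01].

**(c)** Let $\{p_X(x),\rho_x\}$ be an input ensemble with $\sum_xp_X(x)H(\rho_x)\le E$, and let $\tilde A$ purify each $\rho_x$. Then $C(\mathcal N,E)\ge I(X;B)+I(\tilde A;B|X)$ [Sho04].

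**(d)** Let $\mathcal N$ be a measurement channel and $\delta>0$. Using shared randomness and $\lceil\ell(C_{\rm ea}(\mathcal N)+\delta)\rceil$ bits of forward communication, one can simulate $\mathcal N^{\otimes\ell}$ with a diamond-norm error that vanishes as $\ell\to\infty$ [BRW14].

## 4 Feedback with limited entanglement

We begin with four lemmas. The first two provide a measurement whose outcome is hard to predict without entanglement. The third controls the deficit of part of a string, and the fourth is our converse method for feedback protocols.

Lemma 1 is an uncertainty relation of the kind found in [HLSW04]. Appendix A proves the version that we need. Throughout,
$$\kappa(k)\equiv4\log k+29.$$

**Lemma 1.** *For every $k\ge1$ there is a family of fewer than $2k$ orthonormal bases of $k$ qubits with the following property. If any state is measured in a basis $\theta$ drawn uniformly from the family, the outcome $X\in\{0,1\}^k$ satisfies $\Delta(X|\theta)\le\kappa(k)$.*

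We fix such a family for each $k$. We call the resulting procedure the *random measurement*, and we call $\theta$ its setting.

**Lemma 2.** *Let $m$ registers of at most $k$ qubits each be in any joint state with $B'$. Apply the random measurement to each register, with independent settings. Then*
$$\Delta(X^m|\theta^mB')\le m\kappa(k)+I(X^m;B'|\theta^m)\le m\kappa(k)+\log|B'|.$$

*Proof.* The left side equals $\sum_i\Delta(X_i|X^{i-1}\theta^m)+I(X^m;B'|\theta^m)$. Given $X^{i-1}$ and the other settings, register $i$ is in some fixed state and $\theta_i$ is uniform. Lemma 1 therefore bounds each term of the sum. The second inequality holds because $X^m$ is classical. ∎

**Lemma 3.** *Let $Z_1,\dots,Z_m$ be classical strings in a joint state with $B'$, and put $\delta_i\equiv\Delta(Z_i|Z^{i-1}B')$. Then $\sum_i\delta_i=\Delta(Z^m|B')$. If $\mathcal S\subseteq\{1,\dots,m\}$ is an independent random set, then*
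$$\Delta(Z_{\mathcal S}|\mathcal SB')\le\sum_i\Pr\{i\in\mathcal S\}\,\delta_i.$$

*Proof.* The identity is the chain rule. For a fixed set $\mathcal S$, expand $\Delta(Z_{\mathcal S}|B')$ by the chain rule. The term for $i\in\mathcal S$ is conditioned on only part of $Z^{i-1}$, so it is at most $\delta_i$. Now average over $\mathcal S$. ∎

For the next lemma, fix Kraus operators $\{N_z\}$ of $\mathcal N$ and a state $\sigma_B$ whose support contains that of every output. Given a pure state $\psi_{A'AB'}$, write $N_z|\psi\rangle=\sqrt{w_z}\,|\psi_z\rangle$ with $\psi_z$ normalized, and define
$$\operatorname{gain}(\psi)\equiv D\big(\mathcal N(\psi_{AB'})\,\Vert\,\sigma_B\otimes\psi_{B'}\big),\qquad \operatorname{loss}(\psi)\equiv H(B')_\psi-\sum_zw_zH(BB')_{\psi_z}.$$

**Lemma 4.** *Let $\gamma,\mu\ge0$. Suppose that $\operatorname{gain}(\psi)\le\gamma+\mu\operatorname{loss}(\psi)$ for all pure $\psi_{A'AB'}$, with $A'$ and $B'$ of any finite dimension. Then $C_\leftarrow(\mathcal N,E)\le\gamma+\mu E$.*

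*Proof.* Choose Kraus operators for every local operation in a protocol. Conditioned on the message, the feedback and all Kraus indices so far, the state of Alice and Bob is pure. Let $e$ be the average entanglement entropy of these pure states. We track
$$I(M;\text{Bob's systems})+\mu e,$$
where the mutual information is evaluated on the actual state. Initially this quantity is at most $\mu nE$.

Local operations and feedback do not increase the first term, by data processing. They do not increase $e$ either, because local measurements do not increase the average entanglement of a pure state [BDSW96].

Now consider a channel use, and let $\mathbb E$ denote the average over the pure states $\psi$ just before it. The value of $e$ falls by $\mathbb E\operatorname{loss}(\psi)$. The mutual information rises by
$$H(B|B')-H(B|B'M)\le-\operatorname{Tr}[\rho_B\log\sigma]-\mathbb E\,H(B|B')_{\mathcal N(\psi)}=\mathbb E\operatorname{gain}(\psi),$$
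where $\rho_B$ is the average output. Here we used $H(B|B')\le H(B)\le-\operatorname{Tr}[\rho_B\log\sigma]$ and concavity of conditional entropy.

The tracked quantity thus grows by at most $\gamma$ per round. Since $e\ge0$, Fano's inequality gives $(1-\varepsilon)\log|M|\le n(\gamma+\mu E)+1$ for a protocol with error probability $\varepsilon$. ∎

If the Kraus operators have rank one, then $B$ is pure in each $\psi_z$. In terms of the Kraus index $Z$, we then have
$$\operatorname{loss}(\psi)=I(Z;B').\tag{4.1}$$
In this case $B$ is prepared from $Z$, so with the choices in (b),
$$\operatorname{gain}(\psi)=D(\mathcal N(\psi_A)\Vert\sigma)+I(B;B')\le\chi(\mathcal N)+\operatorname{loss}(\psi).$$
Hence every EB channel satisfies
$$C_\leftarrow(\mathcal N,E)\le\chi(\mathcal N)+E.\tag{4.2}$$

### 4.1 Recycling channels

Fix an integer $K\ge1$. A *mode* is specified by an integer $k\ge1$ and numbers $p,q\ge0$ with $p+q\le1$. Its input consists of a data register $A_d$ of $k$ qubits, a port $A_p$ of $k$ qubits, and a control register $A_c$ of $2kK$ qubits. The mode draws a flag independently of its input, outputs the flag, and acts as follows.

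- **Read** (probability $p$). It applies the random measurement to $A_d$, and outputs the setting $\theta$ and the outcome $W$.
- **Lost** (probability $q$). It outputs nothing more.
- **Bounced** (probability $1-p-q$). It measures $A_dA_p$ in the Bell basis $\{(P_s\otimes I)|\Phi\rangle\}$, with outcome $S\in\{0,1\}^{2k}$. It applies the random measurement to $A_c$, with setting $\theta'$ and outcome $X=(X_1,\dots,X_K)$, divided into blocks of $2k$ bits. It draws $U$ uniformly from $\{1,\dots,K\}$, and outputs $\theta'$, $U$ and
$$V\equiv S\oplus X_U.$$

Everything else is discarded.

A *recycling channel* consists of $r$ modes $(k_j,p_j,q_j)$ with a common $K$. Its input space is the direct sum of their input spaces. It measures which summand $J$ the input lies in, outputs $J$, and applies that mode. All of its outputs are classical, so it is a measurement channel.

**Lemma 5.** *For each mode $(k,p,q)$ of a recycling channel $\mathcal N$,*
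$$C(\mathcal N,k)\ge pk,\qquad C_\leftarrow\big(\mathcal N,(p+q)k\big)\ge pk.$$
*The second rate is achievable with feedback rate at most $\log(5kK^2)$.*

*Proof.* We may assume $p>0$. To send a letter $a\in\{0,1\}^{2k}$, Alice applies $P_a$ to her half of $k$ ebits and places it in $A_d$. Suppose the flag is "read". Then $\theta$ and $W$ are uniform and independent of $a$. Given them, Bob's half is in a pure state that depends on $a$, and its average over uniform $a$ is maximally mixed. The Holevo information in this case is therefore $k$. If Bob treats the other flags as erasures, the resulting classical-quantum channel has Holevo information $pk$. This proves the first claim.

With feedback, Alice also prepares $A_p$ and $A_c$ maximally entangled with fresh registers $A_p'$ and $A_c'$ of her own. Bob reports the flag and, after a bounce, also $\theta'$ and $U$. There are fewer than $4kK$ settings $\theta'$, so his message takes at most $5kK^2$ values.

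After a bounce, the data has been teleported to $A_p'$. This register and Bob's half are in the state $(P_SP_a\otimes I)|\Phi\rangle$, up to a phase. Alice measures $A_c'$ in the complex conjugate of the basis $\theta'$, which gives her $X$. She applies $P_{X_U}$ to $A_p'$, and Bob applies $P_V$ to his half. Since $S\oplus X_U\oplus V=0$, this restores $(P_a\otimes I)|\Phi\rangle$ exactly, and Alice sends her half again.

She continues until the flag is "read" or "lost". Each letter then consumes $k$ ebits and an independent, geometrically distributed number of channel uses with mean $1/(p+q)$. The letters pass through a memoryless classical-quantum channel with Holevo information $pk/(p+q)$. For any small $\delta>0$, a codeword of $\lfloor n(p+q-\delta)\rfloor$ letters is completed within $n$ uses with probability tending to one. This proves the second claim. ∎

**Lemma 6.** *Let $\mathcal N$ be a recycling channel, let $k\equiv\max_jk_j$, and for $\lambda\ge0$ put*
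$$\eta(\lambda)\equiv\log r+\lambda\kappa(k)+\frac{\kappa(2kK)}K.$$
*Then, for all $E,\lambda\ge0$,*
$$C(\mathcal N,E)\le\eta(\lambda)+\Big(\lambda+\frac1K\Big)E+\max_j\,(p_j-\lambda)_+k_j,\tag{4.3}$$
$$C_\leftarrow(\mathcal N,E)\le\eta(\lambda)+\Big(\lambda+\frac1K\Big)E+\max_j\,\big(p_j-\lambda(p_j+q_j)\big)_+k_j.\tag{4.4}$$

*Proof of (4.3).* Without feedback, we may assume that Alice prepares all $n$ inputs at once and that Bob acts only at the end. Let $B'$ be his half of the initial state, so that $\log|B'|\le nE$ and $I(M;B')=0$.

Let $J^n$ be the sequence of modes. Draw $\theta_t,\theta'_t,U_t$ for every use $t$, whether or not they are needed, and let $\Omega$ consist of these variables and the flags. Let $\mathcal R$ and $\mathcal B$ be the sets of read and bounced uses. Everything Bob holds is contained in $B'J^n\Omega W_{\mathcal R}V_{\mathcal B}$.

We have $I(M;B'J^n)\le n\log r$ because $J^n$ is classical. Given $J^n$, the variable $\Omega$ is independent of $MB'$. Bounding the entropy of $W_{\mathcal R}V_{\mathcal B}$ by its length, we obtain
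$$I(M;B'J^n\Omega W_{\mathcal R}V_{\mathcal B})\le n\log r+\Delta(W_{\mathcal R}|MJ^n\Omega B')+\Delta(V_{\mathcal B}|W_{\mathcal R}MJ^n\Omega B').\tag{4.5}$$
We bound the two deficits for each fixed message and each fixed sequence $j^n$ of modes.

For the first deficit, imagine applying the random measurement to *all* the data registers. This does not change the joint state of $W_{\mathcal R}\Omega B'$. Put $\delta_t\equiv\Delta(W_t|W^{t-1}\theta^nB')\in[0,k_{j_t}]$. Lemma 2 gives $\sum_t\delta_t\le n(\kappa(k)+E)$. By Lemma 3, the first deficit is at most
$$\sum_tp_{j_t}\delta_t\le\lambda\sum_t\delta_t+\sum_t(p_{j_t}-\lambda)_+k_{j_t}\le n\lambda\big(\kappa(k)+E\big)+n\max_j(p_j-\lambda)_+k_j.$$

For the second deficit, condition also on the Bell outcomes $S_{\mathcal B}$. This cannot decrease the deficit, and it makes $V_{\mathcal B}$ equivalent to $(X_{t,U_t})_{t\in\mathcal B}$. Fix the flags, $\theta^n$, $W_{\mathcal R}$ and $S_{\mathcal B}$. The control registers of the bounced uses are then in some joint state with $B'$, while the $\theta'_t$ and $U_t$ are still independent and uniform. Each block is selected with probability $1/K$. By Lemmas 3 and 2, the deficit is at most
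$$\frac1K\Delta(X_{\mathcal B}|\theta'_{\mathcal B}B')\le\frac nK\big(\kappa(2kK)+E\big).$$
Substituting both bounds into (4.5) and applying Fano's inequality proves (4.3).

*Proof of (4.4).* We apply Lemma 4. Under $\sigma$, let the mode be uniform, let the flag have its true distribution in that mode, and let the remaining outputs be uniform.

To specify Kraus operators of rank one, we refine the measurement made by the channel. When the flag is "read" or "lost", apply the random measurement to $A_d$ and measure $A_pA_c$ in a fixed basis. When it is "bounced", the whole input is already measured. The Kraus index $Z$ consists of the mode, the flag, and all random choices and outcomes.

Let $\psi^j$ be the normalized projection of $\psi$ onto mode $j$, and let $\operatorname{gain}_j$ and $\operatorname{loss}_j$ refer to mode $j$ alone acting on $\psi^j$. The chain rule and (4.1) give
$$\operatorname{gain}(\psi)=\log r-H(J|B')+\mathbb E\operatorname{gain}_J\le\log r+\mathbb E\operatorname{gain}_J,$$
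$$\operatorname{loss}(\psi)\ge I(Z;B'|J)=\mathbb E\operatorname{loss}_J.$$

Fix $j$, and abbreviate $p=p_j$ and $q=q_j$. For the measurement of the data register, put $\delta\equiv\Delta(W|\theta B')$ and $u\equiv I(W;B'|\theta)$. For a bounce, put $v\equiv I(X;B'|\theta'S)$. The flag, the settings and $U$ are independent of $B'$, so
$$\operatorname{gain}_j=p\delta+(1-p-q)\,\Delta(V|\theta'UB'),\qquad \operatorname{loss}_j\ge(p+q)u+(1-p-q)v.$$
We have $\delta\le k_j$, and $\delta\le\kappa(k)+u$ by Lemma 2. Hence
$$p\delta\le\big(p-\lambda(p+q)\big)_+k_j+\lambda\kappa(k)+\lambda(p+q)u.$$
Applying Lemmas 3 and 2 for each value of $S$ gives
$$\Delta(V|\theta'UB')\le\Delta(X_U|\theta'USB')\le\frac1K\Delta(X|\theta'SB')\le\frac{\kappa(2kK)+v}K.$$
The hypothesis of Lemma 4 therefore holds with $\mu=\lambda+1/K$ and $\gamma=\eta(\lambda)+\max_j(p_j-\lambda(p_j+q_j))_+k_j$. ∎

### 4.2 The two trade-off curves

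A single mode already gives an essentially maximal separation.

**Theorem 7.** *For all $\varepsilon,R>0$ there is a measurement channel $\mathcal N$ such that*

1. *$C_\leftarrow(\mathcal N,0)\le\varepsilon$;*
2. *$C(\mathcal N,E)\le\varepsilon(1+E)$ for all $E\ge0$;*
3. *$C_\leftarrow(\mathcal N,E)\ge E$ for all $E\in[0,R]$, and this rate is achievable with feedback rate at most $\varepsilon$.*

*Proof.* Take one mode with $p=k^{-1/2}$, $q=0$ and $K=k$. With $\lambda=p$, the bound (4.3) becomes
$$C(\mathcal N,E)\le\frac{\kappa(k)}{\sqrt k}+\frac{\kappa(2k^2)}k+\Big(\frac1{\sqrt k}+\frac1k\Big)E.$$
For large $k$ this proves the second claim, and the first then follows from (1.1).

By Lemma 5, feedback and $\sqrt k$ ebits per use achieve the rate $\sqrt k$. Take $k\ge R^2$, run that protocol on a fraction $E/\sqrt k$ of the uses, and leave the other uses idle. This achieves rate $E$ with $E$ ebits per use. The feedback rate is at most $Rk^{-1/2}\log(5k^3)$, which tends to zero as $k\to\infty$. ∎

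Replacing $\varepsilon$ by $\varepsilon/(1+R)$ gives the statement in the abstract.

Using several modes, we can prescribe both curves. Call a pair of functions $f,g:[0,1]\to[0,\infty)$ *admissible* if both are concave and nondecreasing and
$$f(x)\le g(x)\le f(0)+x\qquad\text{for all }x\in[0,1].$$
In particular, $f(0)=g(0)$.

**Theorem 8.** *For every EB channel $\mathcal N$ and every $T>0$, the functions $x\mapsto C(\mathcal N,Tx)/T$ and $x\mapsto C_\leftarrow(\mathcal N,Tx)/T$ form an admissible pair. Conversely, for every admissible pair $(f,g)$ and every $\varepsilon>0$, there are a measurement channel $\mathcal N$ and a scale $T>0$ such that, for all $x\in[0,1]$,*
$$\Big|\frac{C(\mathcal N,Tx)}T-f(x)\Big|\le\varepsilon,\qquad\Big|\frac{C_\leftarrow(\mathcal N,Tx)}T-g(x)\Big|\le\varepsilon.$$

*Proof.* The first statement follows from time sharing, (1.1) and (4.2).

For the converse, suppose first that $f(0)=0$. Let $h$ be a positive integer, let $T$ be a multiple of $h$, and put $K=h$ and $x_i=i/h$. For each $i=1,\dots,h$, include two modes:

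| | $k$ | $p$ | $p+q$ |
|---|---|---|---|
| first kind | $Tx_i$ | $f(x_i)/x_i$ | $1$ |
| second kind | $hTx_i$ | $g(x_i)/(hx_i)$ | $1/h$ |

These parameters are valid because $0\le f(x)\le g(x)\le x$.

Lemma 5 gives $C(\mathcal N,Tx_i)\ge Tf(x_i)$ from the modes of the first kind, and $C_\leftarrow(\mathcal N,Tx_i)\ge Tg(x_i)$ from those of the second. The capacities are nondecreasing, and $f$ and $g$ are 1-Lipschitz. Hence, for all $x\in[0,1]$,
$$C(\mathcal N,Tx)\ge Tf(x)-T/h,\qquad C_\leftarrow(\mathcal N,Tx)\ge Tg(x)-T/h.$$

For the upper bounds, fix $x$. By concavity there is $\lambda\in[0,1]$ such that $f(y)-\lambda y\le f(x)-\lambda x$ for all $y\in[0,1]$. Taking $y=0$ shows that the right side is nonnegative. Apply (4.3) with $\lambda+1/h$ in place of $\lambda$. A mode of the second kind has $p\le1/h$ and contributes zero to the maximum. A mode of the first kind contributes at most $T(f(x_i)-\lambda x_i)_+\le T(f(x)-\lambda x)$. Therefore
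$$C(\mathcal N,Tx)\le Tf(x)+2T/h+\eta(2).$$

Now choose $\lambda$ in the same way for $g$, and apply (4.4). The two kinds of mode contribute $T(f(x_i)-\lambda x_i)_+$ and $T(g(x_i)-\lambda x_i)_+$. Both are at most $T(g(x)-\lambda x)$, so
$$C_\leftarrow(\mathcal N,Tx)\le Tg(x)+T/h+\eta(1).$$
For fixed $h$ we have $\eta(1)\le\eta(2)=O(\log T)$. Taking first $h$ and then $T$ large proves the claim.

If $f(0)>0$, apply the construction to $f-f(0)$ and $g-f(0)$, and replace each mode by $2^{\lfloor Tf(0)\rfloor}$ identical copies. Alice's choice of copy sends $\lfloor Tf(0)\rfloor$ extra bits per use without error. The upper bounds grow by the same amount through the term $\log r$. ∎

A bounce conceals part of the outcome of the underlying measurement from Bob. If the outcome of a rank-one measurement is either reported in full or erased, feedback is of no use.

**Theorem 9.** *Suppose that $\mathcal N$ performs a POVM with rank-one elements. With a fixed probability $p$ it outputs the outcome $Y$, and otherwise it outputs an erasure symbol. Then, for all $E\ge0$,*
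$$C_\leftarrow(\mathcal N,E)=C(\mathcal N,E)=p\,\sup\big\{I(X;Y)+\bar H\;:\;\bar H\le E\big\},\tag{4.6}$$
*where the supremum is over input ensembles $\{p_X(x),\rho_x\}$ and $\bar H\equiv\sum_xp_X(x)H(\rho_x)$.*

The proof is in Appendix B. For $p=1$ these are Hadamard channels, whose trade-off without feedback was determined in [BHTW10].

## 5 Feedback with a second channel

We now take away the initial entanglement and let a second channel supply it. That channel can be chosen to carry almost no information by itself, even with feedback.

**Theorem 10.** *For every channel $\mathcal N$ and every $\varepsilon>0$, there is a channel $\mathcal G$ such that*
$$C_\leftarrow(\mathcal G)\le\varepsilon,\qquad C_\leftarrow(\mathcal N\otimes\mathcal G)\ge C_{\rm ea}(\mathcal N),\tag{5.1}$$
*and the rate $C_{\rm ea}(\mathcal N)$ is achievable with feedback rate at most $\varepsilon$. If $\mathcal N$ is a measurement channel, then every channel $\mathcal M$ satisfies*
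$$C_\leftarrow(\mathcal N\otimes\mathcal M)\le C_{\rm ea}(\mathcal N)+C_\leftarrow(\mathcal M).\tag{5.2}$$
*In particular, (2.1) holds for all measurement channels.*

*Proof of (5.1).* We use a finite version of the construction in [LWZG09]. Put $K=k^2$. The input of $\mathcal G$ consists of $A_d$, with $k$ qubits, and $A_c$, with $2kK$ qubits. The channel obtains $\theta'$, $X$ and $U$ from $A_c$ as in a bounce. It applies $P_{X_U}$ to $A_d$, and it outputs $A_d$, $\theta'$ and $U$.

Apply Lemma 4 with Kraus index $(\theta',U,X)$ and with $\sigma$ maximally mixed. Consider the map that applies $P_{X_U}$ to $A_d$ and then discards $X_U$. It sends the state of $\theta'UX_UA_dB'$ just after the measurement to $\mathcal G(\psi_{AB'})$. It sends the product of $\psi_{A_dB'}$ with uniform $\theta',U,X_U$ to $\sigma\otimes\psi_{B'}$. Put $v\equiv I(X;A_dB'|\theta')$. Data processing and Lemmas 3 and 2 give
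$$\operatorname{gain}(\psi)\le\Delta(X_U|\theta'UA_dB')\le\frac{\kappa(2kK)+v}K.$$
For a fixed Kraus index, the Pauli operator does not change the entropy of $A_dB'$. Hence
$$\operatorname{loss}(\psi)=H(B')-H(A_dB'|\theta'X)=v-H(A_d|B')\ge v-k.$$
Lemma 4 with $\mu=1/K$ and $E=0$ now yields
$$C_\leftarrow(\mathcal G)\le\frac{\kappa(2k^3)+k}{k^2},$$
which tends to zero as $k\to\infty$.

With feedback, one use of $\mathcal G$ nevertheless produces $k$ ebits, by the protocol of [BDSS06]. Alice sends halves of maximally entangled states into both inputs, and Bob returns $\theta'$ and $U$, using at most $\log(4k^5)$ bits. Alice learns $X$ as in Lemma 5 and applies $P_{X_U}$ to her half of the data pair.

Let $A$ be the input of $\mathcal N$, and take $k>\log|A|$. Divide the uses of $\mathcal N\otimes\mathcal G$ into many long blocks. In each block, use a fraction $(\log|A|)/k$ of the copies of $\mathcal G$ to produce $\log|A|$ ebits per use for the next block. By (1.2), every block after the first can then use $\mathcal N$ at any rate below $C_{\rm ea}(\mathcal N)$. The feedback rate is at most $k^{-1}\log|A|\,\log(4k^5)$, which also tends to zero.

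*Proof of (5.2).* Put $c\equiv C_\leftarrow(\mathcal M)$. If $c=0$, then $\chi(\mathcal M)=0$, so $\mathcal M$ has a constant output. The left side of (5.2) is then $\chi(\mathcal N)\le C_{\rm ea}(\mathcal N)$, by (1.1).

Otherwise fix $\delta\in(0,c)$, and take an $n$-round protocol for $\mathcal N\otimes\mathcal M$ with error probability less than some $\varepsilon'\in(0,1/2)$. Run $\ell$ copies of it in parallel, with independent messages. In each round, replace $\mathcal N^{\otimes\ell}$ by the simulation in (d). Bob supplies the shared randomness through the feedback link. Alice sends the forward bits over additional uses of $\mathcal M$, with a feedback code of rate $c-\delta$. She first adds a shared random string to these bits, so that the average error probability of the code applies.

The new protocol uses only $\mathcal M$ and feedback. The number of uses of $\mathcal M$ is
$$n\ell\Big(1+\frac{C_{\rm ea}(\mathcal N)+\delta}{c-\delta}+o(1)\Big)\qquad(\ell\to\infty).$$
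Since $n$ is fixed, the total simulation error vanishes as $\ell\to\infty$. For large $\ell$, each message is therefore decoded with error probability at most $2\varepsilon'$. By independence of the messages and Fano's inequality, the mutual information between the $\ell$ messages and their estimates is at least $\ell\,[(1-2\varepsilon')\log|M|-1]$.

Independent repetitions of the whole procedure form a classical memoryless channel. Applying Shannon's coding theorem to it gives feedback codes for $\mathcal M$, whose rate cannot exceed $c$. Letting $\ell\to\infty$, we find
$$(1-2\varepsilon')\log|M|-1\le cn\Big(1+\frac{C_{\rm ea}(\mathcal N)+\delta}{c-\delta}\Big).$$
As $\delta\to0$, the right side tends to $n(c+C_{\rm ea}(\mathcal N))$. This proves (5.2). ∎

**Corollary 11 (Failure of additivity).** *For all $\varepsilon,R>0$ there are a measurement channel $\mathcal N$ and a channel $\mathcal G$ such that*
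$$C_\leftarrow(\mathcal N)\le\varepsilon,\qquad C_\leftarrow(\mathcal G)\le\varepsilon,\qquad C(\mathcal N\otimes\mathcal G)\le2\varepsilon,\qquad C_\leftarrow(\mathcal N\otimes\mathcal G)\ge R.$$
*The rate $R$ is achievable with feedback rate at most $\varepsilon$.*

*Proof.* Take $\mathcal N$ from Theorem 7. By (1.2) and monotonicity in $E$, we have $C_{\rm ea}(\mathcal N)\ge C_\leftarrow(\mathcal N,R)\ge R$. Take $\mathcal G$ from Theorem 10. The third inequality follows from (a). ∎

## 6 Conclusion

An EB channel and a classical feedback link cannot create entanglement, but together they can preserve entanglement that would otherwise be lost. This has no effect on the capacity when the parties have no ebits or an unlimited supply. At intermediate rates it can account for nearly all of the capacity. The conclusion of [BN05, DW15] thus depends on the absence of outside entanglement, whether that entanglement is shared in advance or comes from a second channel of negligible capacity.

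Several questions remain. Our upper bounds are weak converses, and we have not proved exponential versions like that of [DW15]. Our examples have large dimension, and we do not know whether feedback improves the trade-off of any EB channel with a qubit input. Finally, (5.2) relies on a simulation of measurement channels that consumes no entanglement. For EB channels with quantum outputs, we have proved only that the left side of (2.1) is at least the right side.

## Appendix A: Proof of Lemma 1

Let $d=2^k$, let $b$ be the least power of two with $b\ge k$, and put $s=d/b$. Then $b<2k$ and $s$ is a positive integer. Draw $b$ independent Haar-random bases. For sets of outcomes $\mathcal S_1,\dots,\mathcal S_b$, each of size $s$, define
$$Q\equiv\sum_{\theta=1}^b\Pi_\theta,$$
where $\Pi_\theta$ projects onto the vectors of basis $\theta$ indexed by $\mathcal S_\theta$.

Fix these sets and a unit vector $\phi$. The variables $\langle\phi|\Pi_\theta|\phi\rangle$ are independent, and each has $m$th moment
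$$\prod_{i=0}^{m-1}\frac{s+i}{d+i}\le d^{-m}\prod_{i=0}^{m-1}(s+i).$$
Summing the exponential series gives $\mathbb E\exp(\frac d2\langle\phi|\Pi_\theta|\phi\rangle)\le2^s$. With $t\equiv2\ln(450b)$, Markov's inequality yields
$$\Pr\{\langle\phi|Q|\phi\rangle>t\}\le2^de^{-dt/2}=\Big(\frac2{450b}\Big)^d.$$

The unit sphere has a $1/4$-net with at most $9^{2d}$ points, and $\Vert Q\Vert_\infty$ is at most twice the maximum of $\langle\phi|Q|\phi\rangle$ over the net. There are $\binom ds^b\le(eb)^d$ choices of the sets. Since $162e<450$, the union bound shows that some family of bases has $\Vert Q\Vert_\infty\le2t$ for every choice of the sets.

Fix this family and any state. Let $w_\theta$ be the distribution of the outcome in basis $\theta$, and let $\mathcal S_\theta$ consist of its $s$ most likely values. Outside $\mathcal S_\theta$ we have $w_\theta(x)\le1/s=b/d$. Therefore
$$\Delta(X|\theta)=\frac1b\sum_{\theta,x}w_\theta(x)\log\big(d\,w_\theta(x)\big)\le\log b+\frac kb\sum_\theta w_\theta(\mathcal S_\theta)\le\log b+2t.$$
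The right side is at most $\log(2k)+4\ln(900k)\le\kappa(k)$. ∎

## Appendix B: Proof of Theorem 9

Let $F(E)$ be the right side of (4.6). It is nondecreasing, it is concave because ensembles can be mixed, and $F(0)=\chi(\mathcal N)$.

A rank-one measurement leaves the purifying system in a pure state, so $I(\tilde A;Y|X)=\bar H$. Result (c) therefore gives $C(\mathcal N,E)\ge F(E)$. It remains to prove $C_\leftarrow(\mathcal N,E)\le F(E)$. By (1.1), we may assume $E>0$. Choose $\mu\ge0$ such that
$$F(E')-\mu E'\le F(E)-\mu E\qquad\text{for all }E'\ge0.\tag{B.1}$$

Let $\mathcal P$ be the measurement without erasures, and let $\pi$ be a strictly positive distribution on its outcomes. In Lemma 4, take $\sigma=p\pi\oplus(1-p)$, and let the Kraus index consist of $Y$ and the erasure flag. With $\rho\equiv\psi_A$, we have
$$\operatorname{gain}(\psi)=pD(\mathcal P(\rho)\Vert\pi)+pI(Y;B'),\qquad\operatorname{loss}(\psi)=I(Y;B').$$
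Moreover, $I(Y;B')\le I(Y;A'B')\le H(A'B')=H(\rho)$. Lemma 4 thus gives
$$C_\leftarrow(\mathcal N,E)-\mu E\le\inf_\pi\max_\rho\big[pD(\mathcal P(\rho)\Vert\pi)+(p-\mu)_+H(\rho)\big].$$

Replace the maximum over states by a maximum over probability measures on states. These measures form a compact convex set. The objective is continuous and linear in the measure, and continuous and convex in $\pi$, so the minimax theorem [Sio58] lets us exchange the two optimizations. For a fixed measure, the infimum over $\pi$ of the average relative entropy is $I(X;Y)$. By Carathéodory's theorem, finite ensembles suffice. Hence
$$C_\leftarrow(\mathcal N,E)-\mu E\le\sup_{\{p_X(x),\rho_x\}}\big[pI(X;Y)+(p-\mu)_+\bar H\big].$$
If $\mu\le p$, the expression in brackets is at most $F(\bar H)-\mu\bar H$. If $\mu>p$, it is at most $\chi(\mathcal N)=F(0)$. In both cases (B.1) bounds it by $F(E)-\mu E$. ∎

## References

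[BDSS06] C. H. Bennett, I. Devetak, P. W. Shor, and J. A. Smolin. Inequalities and separations among assisted capacities of quantum channels. *Phys. Rev. Lett.* 96, 150502 (2006).

[BDSW96] C. H. Bennett, D. P. DiVincenzo, J. A. Smolin, and W. K. Wootters. Mixed-state entanglement and quantum error correction. *Phys. Rev. A* 54, 3824 (1996).

[BHTW10] K. Brádler, P. Hayden, D. Touchette, and M. M. Wilde. Trade-off capacities of the quantum Hadamard channels. *Phys. Rev. A* 81, 062312 (2010).

[BN05] G. Bowen and R. Nagarajan. On feedback and the classical capacity of a noisy quantum channel. *IEEE Trans. Inf. Theory* 51, 320 (2005).

[Bow04] G. Bowen. Quantum feedback channels. *IEEE Trans. Inf. Theory* 50, 2429 (2004).

[BRW14] M. Berta, J. M. Renes, and M. M. Wilde. Identifying the information gain of a quantum measurement. *IEEE Trans. Inf. Theory* 60, 7987 (2014). arXiv:1301.1594.

[BSST02] C. H. Bennett, P. W. Shor, J. A. Smolin, and A. V. Thapliyal. Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem. *IEEE Trans. Inf. Theory* 48, 2637 (2002).

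[DQSW19] D. Ding, Y. Quek, P. W. Shor, and M. M. Wilde. Entropy bound for the classical capacity of a quantum channel assisted by classical feedback. arXiv:1902.02490.

[DW15] D. Ding and M. M. Wilde. Strong converse for the feedback-assisted classical capacity of entanglement-breaking channels. arXiv:1506.02228.

[HL05] A. W. Harrow and D. W. Leung. Bidirectional coherent classical communication. arXiv:quant-ph/0412126.

[HLSW04] P. Hayden, D. Leung, P. W. Shor, and A. Winter. Randomizing quantum states: constructions and applications. *Commun. Math. Phys.* 250, 371 (2004).

[Hol98] A. S. Holevo. The capacity of the quantum channel with general signal states. *IEEE Trans. Inf. Theory* 44, 269 (1998).

[HSR03] M. Horodecki, P. W. Shor, and M. B. Ruskai. Entanglement breaking channels. *Rev. Math. Phys.* 15, 629 (2003).

[LWZG09] K. Li, A. Winter, X. Zou, and G. Guo. The private capacity of quantum channels is not additive. arXiv:0903.4308.

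[Sho02] P. W. Shor. Additivity of the classical capacity of entanglement-breaking quantum channels. *J. Math. Phys.* 43, 4334 (2002).

[Sho04] P. W. Shor. The classical capacity achievable by a quantum channel assisted by limited entanglement. arXiv:quant-ph/0402129.

[Sio58] M. Sion. On general minimax theorems. *Pacific J. Math.* 8, 171 (1958).

[SS09] G. Smith and J. A. Smolin. Extensive nonadditivity of privacy. *Phys. Rev. Lett.* 103, 120503 (2009).

[SW97] B. Schumacher and M. D. Westmoreland. Sending classical information via noisy quantum channels. *Phys. Rev. A* 56, 131 (1997).

[SW01] B. Schumacher and M. D. Westmoreland. Optimal signal ensembles. *Phys. Rev. A* 63, 022308 (2001).

[Wil26] M. M. Wilde. Entanglement-of-formation potentials for feedback-assisted classical communication and randomness distillation. arXiv:2610.04831.

[WY16] A. Winter and D. Yang. Potential capacities of quantum channels. *IEEE Trans. Inf. Theory* 62, 1415 (2016).
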